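# Stochastic Gradient Descent with Adaptive Data without Uniform Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** The known optimal rates for stochastic gradient descent (SGD) with policy-dependent Markov data assume that all feasible policies are ergodic with common constants. In a queueing or inventory system, this presupposes a known stable region. Che, Dong and Tong asked whether it is enough to impose such conditions near the optimum. For the usual algorithm the answer is no: in a strongly convex two-queue problem, it can oscillate forever under every standard step-size schedule. We then show that two changes to the update give a positive answer for systems with convex sample paths. The modified algorithm runs on one trajectory from any starting point, and it needs neither resets of the system nor a known stable policy. Ergodicity of the optimal policy alone gives expected regret $O(\sqrt T)$. Local ergodicity, smoothness and strong convexity give mean squared error $O(1/T)$ and expected regret $O(\log T)$. With an added nonconvex operating cost, conditions on one sublevel set give the stationarity rate $O(1/\sqrt T)$. These are the rates for independent data, and the constants are polynomial in the problem parameters. Without sample-path convexity, such guarantees are impossible for any algorithm.

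## 1. Introduction

We study the problem of tuning a stochastic system while it runs:

$$
\min_{\theta\in\Theta}\ \ell(\theta):=\limsup_{n\to\infty}\mathbb E_\theta[\mathcal L(\theta,z_n)].\tag{1}
$$

Here $\Theta\subset\mathbb R^m$ is compact and convex, and under $\mathbb E_\theta$ the policy $\theta$ is used at all times. For an ergodic policy, $\ell(\theta)$ is the steady-state cost. For an unstable one, it may be infinite. The learner chooses $\theta_t$ from past observations, and the state moves according to

$$
z_t=F(z_{t-1},\theta_t,\xi_t),\tag{2}
$$

where the $\xi_t$ are independent and identically distributed (iid) with an unknown law. Capacity sizing in queues and the choice of order quantities in inventory systems are standard examples.

Che, Dong and Tong (2024) call (2) the *adaptive data* setting. They analyze SGD with gradient estimators such as infinitesimal perturbation analysis (IPA), assuming a Lyapunov condition and a contraction condition uniformly over $\Theta$. The first question in their conclusion is whether the ergodicity and smoothness conditions need only hold around the optimal solution. The question matters because the stable region usually depends on the distributions that one is trying to learn.

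To see the difficulty, let two queues share a fixed capacity, with $\theta\in[-1,1]$ moving capacity from the first to the second:

$$
W^1_t=(W^1_{t-1}+\theta_t+\xi^1_t)^+,\qquad W^2_t=(W^2_{t-1}-\theta_t+\xi^2_t)^+ .\tag{3}
$$

For the cost $W^1+W^2$, SGD with the IPA estimator is

$$
\theta_{t+1}=\mathcal P_\Theta\big(\theta_t-\eta_t(X^1_t-X^2_t)\big),\qquad X^i_t=(X^i_{t-1}+1)1\{W^i_t>0\},\quad X^i_0=0.\tag{4}
$$

After queue 1 has been overloaded, $X^1_t$ keeps growing until that queue empties. By then the algorithm has overloaded queue 2. Theorem 3 shows that this cycle can continue forever, and that smaller steps lead to longer queues.

We make two changes. We restart the derivative process from time to time, leaving the system itself untouched. We also take an extra gradient step on the size of the state when that size is large. Theorems 1 and 2 show that the resulting algorithm attains the iid rates, in unconditional expectation, under local ergodicity only. The global assumptions concern the form of the dynamics, chiefly convexity of sample paths. Proposition 1 shows that convexity of $\ell$ cannot take its place.

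Section 2 states the main results. Sections 3 and 4 apply them to inventory and queueing models, and Section 5 concludes. The appendices contain the proofs.

### Literature Review

For strongly convex problems, Che et al. (2024) give the error bound $O((\log T)^2/T)$. Li et al. (2025) obtain error $O(1/T)$ and regret $O(\log T)$. Both assume uniform ergodicity. Uniform stability is also assumed for queues by L'Ecuyer and Glynn (1994) and by Chen, Liu and Hong (2020), and for constant-order inventory policies by Chen, Jiang, Zhang and Zhou (2022).

The closest work under local conditions is Comte et al. (2025). They treat nonconvex objectives and allow unstable policies, but start near an optimum. Their bounds contain an escape probability that does not vanish with time, so their regret has a linear term. For bounded rewards it becomes $O(T^{3/4+\epsilon})$ after tuning to the horizon. Massé and Ollivier (2020) prove local convergence for recursive derivative methods. Andrieu et al. (2005) obtain almost sure convergence from conditions on compact sets by reinitializing the algorithm and the chain. We allow any starting point and never reinitialize the chain, at the price of a structural assumption that these papers do not make.

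Online optimization with memory (Anava et al. 2015, Kumar et al. 2022, Lin et al. 2023) also compares a moving policy with a fixed one. Those analyses bound the memory of the system under the learner's own decisions. Our $\sqrt T$ bound needs fading memory only under the comparator.

Several ingredients are borrowed. Truncated derivatives go back at least to Williams and Peng (1990), and Massé and Ollivier (2020) use growing truncation windows. The stabilizing step and its potential function are in the spirit of the speed-gradient method (Fradkov 1979) and the drift-plus-penalty method (Neely 2010). Our convexity assumption is a form of strong stochastic convexity (Shanthikumar and Yao 1991). The nonconvex analysis uses the Moreau envelope as in Davis and Drusvyatskiy (2019).

### Notations

The state space $(\Omega,d)$ is Polish, and $z_0$ is deterministic. We write $\|\cdot\|$ for the Euclidean norm and $\mathcal P_\Theta$ for the projection onto $\Theta$. The constant $D\ge2$ bounds the diameter of $\Theta$. For some $r\in(0,1]$, the model is defined on $\Theta^+=\{\theta:\operatorname{dist}(\theta,\Theta)\le r\}$, although only policies in $\Theta$ are played.

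For a path $v=(v_1,\dots,v_n)$, let $Z_n(z,v)$ be the state reached from $z$ under $v$ and $\xi_1,\dots,\xi_n$. Let $Z_{s,t}(v)$ be the state reached from the actual state $z_s$ under $v_{s+1},\dots,v_t$ and the actual noise $\xi_{s+1},\dots,\xi_t$. A single policy is identified with a constant path. The shifted path $(\theta_s+x)_s$ is written $\boldsymbol\theta+x$.

## 2. Main Results

We make two global assumptions. Neither implies that any policy is stable.

**Assumption 1.** There are constants $\alpha\in(0,1]$ and $K\ge1$, a function $\kappa\ge1$ with $\mathbb Ee^{\alpha\kappa(\xi_1)}\le K$, and a 1-Lipschitz function $V:\Omega\to[0,\infty)$ such that, for all $z,z',\xi$ and $\theta,\theta'\in\Theta^+$,

$$
d\big(F(z,\theta,\xi),F(z',\theta',\xi)\big)\le d(z,z')+\kappa(\xi)\|\theta-\theta'\|,\qquad V(F(z,\theta,\xi))\le V(z)+\kappa(\xi),
$$

$$
|\mathcal L(\theta,z)-\mathcal L(\theta',z')|\le K\big(\|\theta-\theta'\|+d(z,z')\big),\qquad |\mathcal L(\theta,z)|\le K(1+V(z)).
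$$

**Assumption 2.** For every $z$, $n$ and noise realization, $\mathcal L(v_n,Z_n(z,v))$ and $V(Z_n(z,v))$ are convex in $v\in(\Theta^+)^n$.

In our applications $V$ is a norm of the state. The next two properties will be required only locally.

**Definition 1.** Fix $\tau\ge1$ and let $U=e^{\alpha V}$. A policy $u\in\Theta^+$ is *ergodic* if, for all $z,z'$ and $n\ge0$,

$$
\mathbb E\,U(Z_n(z,u))\le K\big(e^{-n/\tau}U(z)+1\big),\tag{5}
$$

$$
\mathbb E\,d\big(Z_n(z,u),Z_n(z',u)\big)\le Ke^{-n/\tau}\big(U(z)+U(z')\big).\tag{6}
$$

A policy $u\in\Theta$ is *regular* if every policy in the closed ball of radius $r$ around $u$ is ergodic and $\ell$ has a $K$-Lipschitz gradient on that ball.

Conditions (5) and (6) are single-policy counterparts of the Lyapunov and Wasserstein conditions of Che et al. (2024).

We allow the objective to be $J=\ell+\psi$, where $\psi$ is a known smooth operating cost that need not be convex. Divide time into blocks by setting

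$$
n_k=\lceil k^{1/15}\rceil,\qquad t_k=n_1+\dots+n_k,\qquad B_k=\{t_{k-1}+1,\dots,t_k\},\qquad t_0=t_{-1}=0.
$$

**Algorithm 1 (stabilized SGD).** Start from any $\theta_1\in\Theta$. At time $t\in B_k$:

1. Play $\theta_t$. Let $g_t$ be a subgradient at $x=0$ of $x\mapsto\mathcal L\big(\theta_t+x,Z_{t_{k-2},t}(\boldsymbol\theta+x)\big)$.
2. If $t=t_k$, let $q_k$ be a subgradient at $x=0$ of $x\mapsto\big(V(Z_{t_{k-1},t_k}(\boldsymbol\theta+x))-\sqrt{n_k}\big)^+$.
3. Set $\theta_{t+1}=\mathcal P_\Theta(\theta_t-\Delta_t)$, where
$$
\Delta_t=\eta_k\big(g_t+\nabla\psi(\theta_t)\big)+1\{t=t_k\}\,n_k^{-3}q_k .
$$

Subgradients are chosen measurably. They are ordinary IPA derivatives along the observed path, started from zero at a block boundary, so two running derivative processes suffice. In (3), $g_t$ is the estimator in (4) with both counters capped at $t-t_{k-2}$. The policy changes after every sample, and $q_k=0$ whenever $V(z_{t_k})<\sqrt{n_k}$.

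In Theorems 1 and 2, $O$ hides a polynomial in $K,\tau,1/\alpha,1/r,D,m,V(z_0),\eta_0,1/\eta_0$ and, in Theorem 1, $L$ and $1/L$.

**Nonconvex case:** Suppose $\nabla\psi$ is $L$-Lipschitz and bounded by $K$ on $\Theta$, and that $J^*=\inf_\Theta J$ is finite. Since $J$ may be infinite at an iterate, we measure stationarity through the proximal point

$$
\pi(\theta)=\arg\min_{u\in\Theta}\{J(u)+L\|u-\theta\|^2\}.
$$

**Theorem 1.** *Suppose Assumptions 1 and 2 hold and every policy in $\Theta_0=\{u\in\Theta:J(u)\le J^*+LD^2\}$ is regular. With $\eta_k=\eta_0t_k^{-1/2}$, Algorithm 1 satisfies*

$$
\min_{t\le T}\mathbb E\|\theta_t-\pi(\theta_t)\|^2=O(1/\sqrt T).
$$

The point $\pi(\theta_t)$ is a stable policy. It satisfies the first-order optimality condition on $\Theta$ up to an error of $2L\|\theta_t-\pi(\theta_t)\|$.

**Convex case:** Let $\psi=0$. The regret against $u$ counts the costs actually paid, including those of unstable excursions:

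$$
\operatorname{Reg}_T(u)=\sum_{t=1}^T\big(\mathbb E\,\mathcal L(\theta_t,z_t)-\ell(u)\big).
$$

**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and let $T\ge2$.*

1. *With $\eta_k=\eta_0t_k^{-1/2}$, Algorithm 1 satisfies $\operatorname{Reg}_T(u)=O(\sqrt T)$ for every ergodic $u\in\Theta$.*
2. *Suppose a minimizer $\theta^*$ of $\ell$ on $\Theta$ is regular and $\ell$ is $c$-strongly convex within distance $r$ of $\theta^*$. With $\eta_k=\eta_0/t_k$ and $\eta_0\ge4D/(cr)$,*
$$
\mathbb E\|\theta_T-\theta^*\|^2=O(1/T),\qquad \operatorname{Reg}_T(\theta^*)=O(\log T).
$$

*In both cases, and in Theorem 1, $\mathbb EV(z_T)=O(T^{3/16})$.*

Part 1 assumes ergodicity at a single point and no smoothness. Neither theorem requires the gradient estimator to be continuous. The choice $F(z,\theta,\xi)=\xi$ gives iid stochastic optimization, so the orders $\sqrt T$, $1/T$ and $\log T$ cannot be improved (Agarwal et al. 2012, Hazan and Kale 2014).

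The proofs avoid the dynamics under the current policy, about which no stability is assumed. At each time we translate the recent parameter path so that it ends next to the comparator. Convexity bounds the progress of SGD by the cost of this translated path. The translated path stays close to the comparator, so its cost is controlled by (5) and (6) at the comparator alone.

**Limits of local conditions:** The next two results show that the usual algorithm must be changed and that some global structure is needed.

**Theorem 3.** *In (3), let the $\xi^i_t$ be iid uniform on $[-\epsilon,\epsilon/2]$ with $\epsilon=10^{-5}$. This system satisfies the hypotheses of Theorem 2, part 2, with $\theta^*=0$. Run the unmodified update (4) with $\eta_t=\eta_0t^{-\gamma}$, for any $\eta_0>0$ and $\gamma\in(0,1]$. Start from $\theta_1=1$ and $W_0=(0,w)$ with $w$ large enough. Then, on every sample path, $\theta_t$ equals each of $1$ and $-1$ infinitely often, and*

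$$
W^1_t+W^2_t\ge9\eta_t^{-1/2}\qquad\text{for all large }t.
$$

On this instance the usual algorithm has superlinear regret, while Algorithm 1 has logarithmic regret.

**Proposition 1.** *There is a family of problems on the ball of radius 3 in $\mathbb R^m$ with the following properties. In each, Assumption 1 holds, $\ell$ is strongly convex as an extended-valued function, and $\theta^*$ is regular, all with absolute constants. For every $T\le2^{m-1}$ and every algorithm that observes values and derivatives of $F$ and $\mathcal L$ only at the policies it plays, some problem in the family has $\operatorname{Reg}_T(\theta^*)\ge T^2/16$.*

## 3. Inventory Control with Lost Sales and Lead Times

Consider a lost-sales system with lead time $l\ge1$ and iid demands $\xi_t\ge0$ of finite mean. The state $z=(I,o_1,\dots,o_l)$ lists the stock on hand and the outstanding orders. An order $\theta\in[\underline\theta,\bar\theta]\subset(0,\infty)$ gives

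$$
F(z,\theta,\xi)=\big((I+o_1-\xi)^+,o_2,\dots,o_l,\theta\big).
$$

Each unit held costs $h$, and each lost sale costs $b$. A constant order above the unknown mean demand makes the stock grow without bound.

Let $d$ be the $\ell^1$ distance and let $V$ be the sum of the coordinates. Lost sales in period $t$ equal $\xi_t-\theta_t+V(z_t)-V(z_{t-1})$. We therefore run Algorithm 1 with $\mathcal L(\theta,z)=hI-b\theta$. Its derivatives depend only on the indicators $1\{I_t>0\}$, so censored demand is enough.

**Corollary 1.** *With $\eta_k=\eta_0t_k^{-1/2}$, the expected holding and lost-sales cost of Algorithm 1 exceeds that of any feasible constant order $u<\mathbb E\xi_1$ by $O(\sqrt T)$.*

Chen et al. (2022) obtain order $\sqrt T\log T$, assuming a known upper bound on the optimal order that is itself stable. Corollary 1 removes this assumption and the logarithm. Their result also allows random supply and has a sharper dependence on the lead time.

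## 4. Capacity Sizing and Pricing in Queues

A max-plus network (Baccelli et al. 1992) has state $z\in\mathbb R_+^N$ and dynamics

$$
z^i_t=\max\Big\{b^i(\theta_t,\xi_t),\ \max_{j\in\mathcal N_i}\big(z^j_{t-1}+a^{ij}(\theta_t,\xi_t)\big)\Big\},\tag{7}
$$

where the sets $\mathcal N_i$ are fixed and nonempty and $b^i\ge0$. Assume that $a^{ij}$ and $b^i$ are convex and $\kappa(\xi)$-Lipschitz in $\theta$, and bounded in absolute value by $\kappa(\xi)$, where $\kappa$ has an exponential moment. Assume that $\mathcal L$ is convex, Lipschitz and nondecreasing in $z$. Define

$$
\Lambda_n(\theta)=\max\sum_{t=1}^na^{i_ti_{t-1}}(\theta,\xi_t),\qquad \chi(\theta)=\inf_n\frac{\mathbb E\Lambda_n(\theta)}n,
$$

where the maximum is over index sequences with $i_{t-1}\in\mathcal N_{i_t}$. The condition $\chi(\theta)<0$ is the classical stability condition. When $\chi(\theta)>0$, the state grows linearly.

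**Proposition 2.** *The network (7) satisfies Assumptions 1 and 2 with the maximum norm. On any compact subset of $\{\theta\in\Theta^+:\chi(\theta)<0\}$, all policies are ergodic with common constants. This set is relatively open.*

Thus $\chi(\theta^*)<0$ is the only stability condition needed in either part of Theorem 2. For example, consider stations in tandem with service times $\theta^iS^i_t$ and interarrival times $T_t$. Let $z^i_t$ be the time from the arrival of customer $t$ to its departure from station $i$. Then

$$
z^i_t=\max\{z^{i-1}_t,\ z^i_{t-1}-T_t\}+\theta^i_tS^i_t,\qquad z^0_t=0,
$$

which has the form (7) after substitution. The feasible set may contain allocations that overload any of the stations.

Theorem 1 covers the joint pricing and capacity objective for the $GI/GI/1$ queue studied by Chen et al. (2020) and Che et al. (2024). Let $S$ and $T$ be independent with unit means and exponential moments, and let $T$ have a bounded density. Use the variables $\theta=(\rho,\lambda)$, where $\lambda$ is the arrival rate and $\rho$ the load. A box of prices and service rates becomes a convex polygon in these variables. By Little's law the objective is

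$$
h_0w(\rho)+\big[h_0\rho+c_0(\lambda/\rho)-\lambda p(\lambda)\big].
$$

Here $h_0>0$ is the holding cost, and $w(\rho)$ is the stationary mean of the rescaled recursion $W_t=(W_{t-1}+\rho S_t-T_t)^+$. The capacity cost $c_0$ and the inverse demand $p$ are assumed to be $C^2$. Take $\psi$ to be the bracket.

**Corollary 2.** *If some feasible policy has $\rho<1$, then Theorem 1 applies to the rescaled recursion.*

## 5. Conclusion

Local ergodicity does not guarantee convergence of the usual SGD update. For systems with convex sample paths, it does give the iid rates once the derivative is restarted and a stabilizing step is added.

Our results have three limitations. They concern pathwise derivatives and do not cover likelihood-ratio estimators or arbitrary Markov kernels. The polynomial constants have large degree, since we did not optimize the block schedule. Finally, the strongly convex step size requires a lower bound on $cr$.

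## References

- Agarwal A, Bartlett P, Ravikumar P, Wainwright M (2012) Information-theoretic lower bounds on the oracle complexity of stochastic convex optimization. *IEEE Trans. Inform. Theory* 58.
- Anava O, Hazan E, Mannor S (2015) Online learning for adversaries with memory: Price of past mistakes. *NeurIPS*.
- Andrieu C, Moulines E, Priouret P (2005) Stability of stochastic approximation under verifiable conditions. *SIAM J. Control Optim.* 44.
- Asmussen S (2003) *Applied Probability and Queues*, 2nd ed. Springer.
- Baccelli F, Cohen G, Olsder GJ, Quadrat JP (1992) *Synchronization and Linearity*. Wiley.
- Che E, Dong J, Tong XT (2024) Stochastic gradient descent with adaptive data. arXiv:2410.01195.
- Chen B, Jiang J, Zhang J, Zhou Z (2022) Learning to order for inventory systems with lost sales and uncertain supplies. arXiv:2207.04550.
- Chen X, Liu Y, Hong G (2020) An online learning approach to dynamic pricing and capacity sizing in service systems. arXiv:2009.02911.
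- Comte C, Jonckheere M, Sanders J, Senen-Cerda A (2025) Score-aware policy-gradient and performance guarantees using local Lyapunov stability. *J. Mach. Learn. Res.* 26.
- Davis D, Drusvyatskiy D (2019) Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.* 29.
- Fradkov AL (1979) Speed-gradient scheme and its application in adaptive control problems. *Autom. Remote Control* 40.
- Hazan E, Kale S (2014) Beyond the regret minimization barrier. *J. Mach. Learn. Res.* 15.
- Kumar R, Dean S, Kleinberg R (2022) Online convex optimization with unbounded memory. arXiv:2210.09903.
- L'Ecuyer P, Glynn PW (1994) Stochastic optimization by simulation: Convergence proofs for the GI/G/1 queue in steady-state. *Management Sci.* 40.
- Li X, Liang J, Chen X, Zhang Z (2025) Convergence and inference of stream SGD, with applications to queueing systems and inventory control. arXiv:2309.09545.
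- Lin Y, Preiss J, Anand E, Li Y, Yue Y, Wierman A (2023) Online adaptive policy selection in time-varying systems: No-regret via contractive perturbations. *NeurIPS*.
- Massé PY, Ollivier Y (2020) Convergence of online adaptive and recurrent optimization algorithms. arXiv:2005.05645.
- Neely MJ (2010) *Stochastic Network Optimization with Application to Communication and Queueing Systems*. Morgan & Claypool.
- Shanthikumar JG, Yao DD (1991) Strong stochastic convexity: Closure properties and applications. *J. Appl. Probab.* 28.
- Williams RJ, Peng J (1990) An efficient gradient-based algorithm for on-line training of recurrent network trajectories. *Neural Comput.* 2.

## Appendix A. Proofs of Theorems 1 and 2

Let $\mathcal F_t=\sigma(\xi_1,\dots,\xi_t)$, so that $\theta_{t+1}$ is $\mathcal F_t$-measurable. The letter $C$ denotes a constant bounded by a polynomial in the parameters listed in Section 2. Statements about block $k$ are for $k\ge k_0$, where $k_0$ is also such a constant. The first $k_0$ blocks contribute at most $C$ to the regret.

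**The comparator.** For Theorem 1, let $\pi$ be the proximal map and set

$$
M(\theta)=\min_{u\in\Theta}\{(J(u)-J^*)/L+\|u-\theta\|^2\}.
$$

For Theorem 2, let $\pi$ be constant and equal to the comparator, and set $M(\theta)=\|\theta-\pi\|^2$. In both cases $\pi$ is 2-Lipschitz with ergodic values, $0\le M\le D^2$, and

$$
M(\theta')-M(\theta)\le\|\theta'-\pi(\theta)\|^2-\|\theta-\pi(\theta)\|^2.\tag{8}
$$

Only the claims about the proximal map need comment. The set $\Theta_0$ is closed, because $J$ is continuous within distance $r$ of each of its points. No point outside $\Theta_0$ can minimize $J(u)+L\|u-\theta\|^2$, so a minimizer exists in $\Theta_0$. This function is $L$-strongly convex, since $\ell$ is a limsup of convex functions. Adding the strong convexity inequalities at $\pi(\theta)$ and $\pi(\theta')$ gives $\|\pi(\theta)-\pi(\theta')\|^2\le2\langle\theta-\theta',\pi(\theta)-\pi(\theta')\rangle$.

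**Block quantities.** Write

$$
u_t=\pi(\theta_t),\qquad x_t=u_t-\theta_t+\Delta_t,\qquad \hat g_t=g_t+\nabla\psi(\theta_t),\qquad \mathcal L_t=\mathcal L(\theta_t,z_t),
$$

$$
V_k=V(z_{t_k}),\qquad R_k=(V_k-\sqrt{n_k})^+,\qquad Y_k=n_k^{-3}\min\{R_k,n_k/(2\tau)\},\qquad Q_k=\sum_{t\in B_k}\|\Delta_t\|^2 .
$$

The potential function and its corrected mean are

$$
\Psi_k=M(\theta_{t_k+1})+2n_k^{-3}R_k,\qquad \Phi_k=\mathbb E[\Psi_k+Y_{k-1}+Q_k/2].
$$

When $k$ is fixed, we abbreviate

$$
n=n_k,\qquad a=t_{k-2},\qquad u=u_{a+1},\qquad f_t(v)=\mathcal L(v_t,Z_{a,t}(v)).
$$

The policy $u$ is $\mathcal F_a$-measurable. We have $n_{k-2}\ge n/2$ and $t_k\asymp k^{16/15}\asymp n^{16}$. Under either step-size schedule, $k^{-2}/C\le\eta_k\le\eta_{k-1}\le Cn^{-8}$.

We begin with seven auxiliary lemmas.

**Lemma 1.** *If $w$ is ergodic, then $|\ell(w)|\le C$ and, for all $z$ and $j\ge0$,*

$$
|\mathbb E\,\mathcal L(w,Z_j(z,w))-\ell(w)|\le C\big(e^{-j/\tau}U(z)\big)^{1/2}.
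$$

*If $w$ is regular, then $\|\nabla\ell(w)\|\le C$.*

*Proof.* Let $\ell_j(z)$ be the expectation in the statement and put $\omega=e^{-j/\tau}U(z)$. By (6),

$$
|\ell_j(z)-\ell_j(z')|\le K^2e^{-j/\tau}(U(z)+U(z')).
$$

Averaging over $z'$ distributed as $Z_i(z,w)$ and using (5) gives $|\ell_j(z)-\ell_{j+i}(z)|\le3K^3\omega$. Hence $\ell_j(z)\to\ell(w)$ for every $z$, and the bound holds when $\omega\le1$.

By Jensen's inequality and (5), $|\ell_j(z)|\le K+K\alpha^{-1}\log(K(\omega+1))$. This gives $|\ell(w)|\le C$ and the bound for $\omega>1$. Finally, a function that is bounded by $C$ and has a $K$-Lipschitz gradient on a ball of radius $r$ has gradient norm at most $2C/r+Kr$ at the center. ∎

Let $C_1=(1+3\log K)/\alpha$, and let $G_k$ be the event that

$$
\sum_{t_{k-3}<t\le t_k}\kappa(\xi_t)\le C_1n\quad\text{and}\quad V(Z_{t_{k-1},t_k}(u))\le(V_{k-1}-n/\tau)^++\sqrt n/2 .
$$

By (5) and $\alpha\le1$, the mean of $U(Z_{t_{k-1},t_k}(u))$ given $\mathcal F_{t_{k-1}}$ is at most $2Ke^{\alpha(V_{k-1}-n/\tau)^+}$. Markov's inequality therefore gives

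$$
\mathbb P(G_k^c)\le e^{-n}+2Ke^{-\alpha\sqrt n/2}\le Ck^{-41}.\tag{9}
$$

On $G_k$, Assumption 1 bounds all subgradients used in blocks $k-1$ and $k$ by $Cn$. Hence

$$
\sum_{a<t\le t_k}\|\Delta_t\|\le Cn^{-2}\qquad\text{on }G_k.\tag{10}
$$

For $t\in B_k$ and $a<s\le t$, the translated path is $\theta_s+x_t=u_t+(\theta_s-\theta_t)+\Delta_t$. On $G_k$ it stays within $Cn^{-2}$ of $u$, and so lies in $\Theta^+$. The subgradient inequality gives

$$
\langle g_t,x_t\rangle\le f_t(\boldsymbol\theta+x_t)-\mathcal L_t\qquad\text{on }G_k.\tag{11}
$$

**Lemma 2.** *On $G_k$,*

$$
\Psi_k\le\Psi_{k-1}-2Y_{k-1}-Q_k+2\eta_k\sum_{t\in B_k}\langle\hat g_t,x_t\rangle .
$$

*Proof.* Since $u_t\in\Theta$, we have $\|\theta_{t+1}-u_t\|\le\|x_t\|$. Also $\theta_t-u_t=\Delta_t-x_t$. By (8),

$$
M(\theta_{t+1})-M(\theta_t)\le2\langle\Delta_t,x_t\rangle-\|\Delta_t\|^2.\tag{12}
$$

At $t=t_k$, Assumption 1 shows that $V(Z_{t_{k-1},t_k}(\boldsymbol\theta+x_t))$ exceeds $V(Z_{t_{k-1},t_k}(u))$ by at most $C/n\le\sqrt n/2$. The subgradient inequality and the definition of $G_k$ then give

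$$
\langle q_k,x_{t_k}\rangle+R_k\le(V_{k-1}-n/\tau)^+\le\big(R_{k-1}-n_{k-1}/(2\tau)\big)^+,
$$

where we used $\sqrt{n_{k-1}}\le n_{k-1}/(2\tau)$. Thus

$$
n^{-3}\langle q_k,x_{t_k}\rangle\le n_{k-1}^{-3}R_{k-1}-Y_{k-1}-n^{-3}R_k .
$$

Sum (12) over $B_k$ and insert this bound. ∎

**Lemma 3.** $\mathbb P(\Psi_k>D^2+1)\le Ck^{-20}$.

*Proof.* On $G_k$, the last term in Lemma 2 is at most $Cn^{-6}\le n^{-2}/(2\tau)$. If $R_{k-1}\ge n_{k-1}/(2\tau)$, then $2Y_{k-1}\ge n^{-2}/\tau$. Otherwise $V_k\le Cn$, so $\Psi_k\le D^2+1$. In either case,

$$
\Psi_k\le\max\{D^2+1,\ \Psi_{k-1}-n_k^{-2}/(2\tau)\}.
$$

Let $j=\lceil\sqrt k\rceil$. By (9) and a Chernoff bound, outside an event of probability $Ck^{-20}$, all of $G_{j+1},\dots,G_k$ occur and $\Psi_j\le Ct_j\le Ck^{8/15}$. The decrements between $j$ and $k$ add up to at least $k^{13/15}/C$, which exceeds $\Psi_j$. Iterating the display gives $\Psi_k\le D^2+1$. ∎

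Let $H_k=G_k\cap\{\Psi_{k-2}\le D^2+1\}$. Then

$$
\mathbb P(H_k^c)\le Ck^{-20},\qquad\text{and on }H_k,\quad V(z_t)\le Cn^3\ \text{ for }a\le t\le t_k.\tag{13}
$$

Put $\Xi_k=1+V(z_0)+\sum_{t\le t_k}\kappa(\xi_t)$, so that $\Xi_k\ge n$. All costs, subgradients and steps up to time $t_k$ are bounded by $C\Xi_k$. Every variable that we integrate over $H_k^c$ below is bounded by $C\Xi_k^4$, whose $L^2$ norm is at most $Ck^5$. By Cauchy–Schwarz, inserting or removing $1_{H_k}$ changes its expectation by at most $Ck^{-5}\le C\eta_k^2$. We use this without further comment. In particular, $\Phi_k\le C$ and $\mathbb EV(z_T)=O(T^{3/16})$.

Define the $\mathcal F_a$-measurable event $A_k=\{V_{k-2}\le n_{k-2}/(2\tau)\}$, and write $\bar{\mathbb E}X=\mathbb E[X1_{A_k\cap H_k}]$. From the definition of $Y_{k-2}$,

$$
Y_{k-2}\ge n^{-2}/(4\tau)\qquad\text{on }A_k^c.\tag{14}
$$

Fix $t\in B_k$ and let $\beta=e^{-1/(8\tau)}$. Since $t-a\ge n_{k-2}$, on $A_k$ we have $e^{-(t-a)/\tau}U(z_a)\le\beta^{4(t-a)}$. This has two consequences. First, by Lemma 1, every $\mathcal F_a$-measurable ergodic $w$ satisfies

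$$
\big|\bar{\mathbb E}[f_t(w)-\ell(w)]\big|\le C\eta_k.\tag{15}
$$

Second, by (5), the variables $\omega_i=e^{-(t-i)/\tau}U(Z_{a,i}(u))$ satisfy

$$
\mathbb E[1_{A_k}\omega_i]\le2K\beta^{4(t-i)},\qquad a\le i\le t.\tag{16}
$$

We measure the recent movement of the policy by

$$
N_t=\eta_k+\sum_{i=a+1}^t\big(\beta^{t-i}+1/n\big)\big(\mathbb E\|\Delta_i\|^2\big)^{1/2}.
$$

The weights have row and column sums at most $C$. By Cauchy–Schwarz,

$$
\sum_{t\in B_k}N_t^2\le C\big(n\eta_k^2+\mathbb E[Q_{k-1}+Q_k]\big).\tag{17}
$$

The next lemma uses ergodicity only at $u$. Its perturbations may depend on future noise.

**Lemma 4.** *If random vectors $e_s$ satisfy $\|e_s\|\le6\sum_{i=s}^t\|\Delta_i\|$ for $a<s\le t$, then*

$$
\bar{\mathbb E}f_t(u+e)\le\bar{\mathbb E}\ell(u)+CN_t.
$$

*Proof.* Let $u^{s,j,\pm}$ be the path equal to $u$, except that coordinate $j$ is changed by $\pm r$ at time $s$. On $H_k$, (10) gives $\sum_{s,j}|e_{s,j}|\le C/n\le r$. So $u+e$ is a convex combination of $u$ and these paths, with weight $|e_{s,j}|/r$ on the path of matching sign. By Assumption 2,

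$$
f_t(u+e)\le f_t(u)+\sum_s\|e_s\|\Gamma_s,\qquad \Gamma_s=\frac1r\sum_{j,\pm}|f_t(u^{s,j,\pm})-f_t(u)|.
$$

Let $\delta=d(Z_{a,t}(u^{s,j,\pm}),Z_{a,t}(u))$. Assumption 1 gives $\delta\le\kappa(\xi_s)$. At time $s$, both trajectories have $U\le e^{\alpha\kappa(\xi_s)}U(Z_{a,s-1}(u))$, and afterwards both use $u$. By (6) and (16), $\mathbb E[1_{A_k}\delta]\le C\beta^{4(t-s)}$. Hence

$$
\mathbb E[1_{A_k}\delta^2]\le\big(\mathbb E[1_{A_k}\delta]\ \mathbb E\kappa(\xi_s)^3\big)^{1/2}\le C\beta^{2(t-s)}.
$$

Each term of the sum in $\Gamma_s$ is at most $K(\delta+1\{s=t\})$, so $1_{A_k}\Gamma_s$ has $L^2$ norm at most $C\beta^{t-s}$. Cauchy–Schwarz and the bound $\sum_{s\le i}\beta^{t-s}\le C\beta^{t-i}$ give $\bar{\mathbb E}\sum_s\|e_s\|\Gamma_s\le CN_t$. Now apply (15). ∎

**Lemma 5.** *Suppose $u$ is regular. Let $y_i$ be $\mathcal F_i$-measurable with $\|y_i\|\le4\|\Delta_i\|$, and set $v_s=u+\sum_{a<i<s}y_i$. Then*

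$$
\bar{\mathbb E}f_t(v)\le\bar{\mathbb E}\big[\ell(u)+\langle\nabla\ell(u),v_t-u\rangle\big]+CN_t .
$$

*Proof.* For $a<i<t$, put

$$
h_i=\tfrac r2(\beta^{t-i}+1/n),\qquad w_i=\|y_i\|/h_i,\qquad o_i=y_i/w_i,
$$

with $o_i=0$ if $y_i=0$. Then $\|o_i\|\le h_i\le r$. Let $v^i$ be the path equal to $u$ up to time $i$ and to $u+o_i$ afterwards. On $H_k$, (10) gives $\sum_iw_i\le C/n\le1$. By convexity,

$$
f_t(v)\le f_t(u)+\sum_iw_i\big(f_t(v^i)-f_t(u)\big).
$$

Both $w_i$ and $o_i$ are $\mathcal F_i$-measurable. Lemma 1 and the smoothness of $\ell$ give

$$
\mathbb E[f_t(v^i)-f_t(u)\mid\mathcal F_i]\le\langle\nabla\ell(u),o_i\rangle+Kh_i^2+C\sqrt{\omega_i}.
$$

Multiply by $1_{A_k}w_i$ and take expectations. By (16) and Cauchy–Schwarz, the result is at most

$$
\mathbb E[1_{A_k}\langle\nabla\ell(u),y_i\rangle]+C\big(h_i+\beta^{2(t-i)}/h_i\big)\big(\mathbb E\|\Delta_i\|^2\big)^{1/2}.
$$

Since $\beta^{2(t-i)}/h_i\le2\beta^{t-i}/r$, the second terms sum to at most $CN_t$. Apply (15) to finish. ∎

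**Lemma 6.** *Suppose $u$ is regular and $\ell$ is $c$-strongly convex within distance $r$ of $u$, where $c=0$ is allowed. With $\nu=r/D$,*

$$
\bar{\mathbb E}\mathcal L_t\ge\bar{\mathbb E}\Big[\ell(u)+\langle\nabla\ell(u),\theta_t-u\rangle+\frac{c\nu}2\|\theta_{a+1}-u\|^2\Big]-CN_t .
$$

*Proof.* Let $w=u+\nu(\theta_{a+1}-u)$ and $v_s=u+\theta_{a+1}-\theta_s$. For every $s$ we have $w=\nu\theta_s+\nu v_s+(1-2\nu)u$, and $\nu\le1/2$. So on $H_k$,

$$
\nu\mathcal L_t\ge f_t(w)-\nu f_t(v)-(1-2\nu)f_t(u).
$$

The policy $w$ is $\mathcal F_a$-measurable and within distance $r$ of $u$. Apply (15) to $w$ and to $u$, and Lemma 5 to $v$ with $y_i=\theta_i-\theta_{i+1}$. Then use

$$
\ell(w)\ge\ell(u)+\nu\langle\nabla\ell(u),\theta_{a+1}-u\rangle+\tfrac12c\nu^2\|\theta_{a+1}-u\|^2
$$

and divide by $\nu$. ∎

**Lemma 7.** *Let $\zeta_t$, $t\in B_k$, be random variables with $|\zeta_t|\le C\Xi_k$, and with $|\zeta_t|\le Cn^3$ on $H_k$. Suppose*

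$$
\bar{\mathbb E}\big[\langle\hat g_t,x_t\rangle+\zeta_t\big]\le CN_t+Cn^2\,\mathbb E[Y_{k-1}+Q_{k-1}+Q_k].\tag{18}
$$

*Then*

$$
\Phi_k+2\eta_k\sum_{t\in B_k}\mathbb E\zeta_t\le\mathbb E\big[\Psi_{k-1}+\tfrac12Y_{k-2}+\tfrac14Q_{k-1}\big]+Cn\eta_k^2\le\Phi_{k-1}+Cn\eta_k^2 .
$$

*Proof.* Let $S=2\eta_k\sum_{t\in B_k}(\langle\hat g_t,x_t\rangle+\zeta_t)$. On $H_k\setminus A_k$, (14) gives $S\le Cn^{-4}\le Y_{k-2}/2$. By (18), (17), Young's inequality and $\eta_kn^3\le Cn^{-5}$,

$$
\bar{\mathbb E}S\le Cn\eta_k^2+\tfrac14\mathbb E[Y_{k-1}+Q_{k-1}+Q_k].
$$

Add $2\eta_k\sum_t\zeta_t$ to both sides of Lemma 2, take expectations, and insert these two bounds. ∎

**Proof of Theorem 1.** The translated path $\boldsymbol\theta+x_t$ is the midpoint of the paths

$$
u+2(u_s-u)\qquad\text{and}\qquad u+2(u_t-u_s+\theta_s-\theta_t+\Delta_t).
$$

Since $\pi$ is 2-Lipschitz, Lemma 5 applies to the first and Lemma 4 to the second. By convexity,

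$$
\bar{\mathbb E}f_t(\boldsymbol\theta+x_t)\le\bar{\mathbb E}[\ell(u)+\langle\nabla\ell(u),u_t-u\rangle]+CN_t.
$$

Combine this with (11), Lemma 6 with $c=0$, and $\|\nabla\psi\|\le K$. We obtain

$$
\bar{\mathbb E}\langle\hat g_t,x_t\rangle\le\bar{\mathbb E}\langle\nabla\ell(u)+\nabla\psi(\theta_t),u_t-\theta_t\rangle+CN_t .
$$

On $H_k$, the inner product on the right is the sum of the following three terms:

$$
\begin{aligned}
\langle\nabla J(u_t),u_t-\theta_t\rangle&\le-2L\|u_t-\theta_t\|^2,\\
\langle\nabla\psi(\theta_t)-\nabla\psi(u_t),u_t-\theta_t\rangle&\le L\|u_t-\theta_t\|^2,\\
\langle\nabla\ell(u)-\nabla\ell(u_t),u_t-\theta_t\rangle&\le\tfrac L2\|u_t-\theta_t\|^2+Cn(Q_{k-1}+Q_k).
\end{aligned}
$$

The first bound is the optimality condition for $u_t=\pi(\theta_t)$. The third uses $\|u_t-u\|\le r$ and $\|u_t-u\|^2\le8n(Q_{k-1}+Q_k)$. Thus (18) holds with $\zeta_t=\frac L2\|u_t-\theta_t\|^2$.

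Let $\bar k$ be the last block completed by time $T$. If $\bar k<2k_0$, the claim follows from $\|\theta_t-u_t\|\le D$. Otherwise, summing Lemma 7 over $\bar k/2<k\le\bar k$ gives

$$
\eta_{\bar k}\sum_k\sum_{t\in B_k}\mathbb E\zeta_t\le C+C\sum_kn_k/t_k\le C.
$$

These blocks contain at least $t_{\bar k}/2$ time steps, which proves the theorem. ∎

**Proof of Theorem 2.** Now $u_t=u$ for all $t$. By (11) and Lemma 4 with $e_s=\theta_s-\theta_t+\Delta_t$,

$$
\bar{\mathbb E}[\langle g_t,x_t\rangle+\mathcal L_t-\ell(u)]\le CN_t.\tag{19}
$$

So Lemma 7 applies with $\zeta_t=\mathcal L_t-\ell(u)$. Dividing by $2\eta_k$ and summing by parts gives

$$
\operatorname{Reg}_{t_{\bar k}}(u)\le C+\sum_{k=k_0+1}^{\bar k}\Big[\Phi_{k-1}\Big(\frac1{2\eta_k}-\frac1{2\eta_{k-1}}\Big)+Cn_k\eta_k\Big].\tag{20}
$$

*Part 1.* Since $\Phi_k\le C$, the right side of (20) is at most $C\sqrt{t_{\bar k}}$. By (13), an incomplete final block adds at most $Cn^4=O(T^{1/4})$.

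*Part 2.* Here $u=\theta^*$, so $\langle\nabla\ell(u),\theta_t-u\rangle\ge0$. By (19) and Lemma 6,

$$
\bar{\mathbb E}\Big[\langle g_t,x_t\rangle+\frac{c\nu}2\|\theta_{a+1}-u\|^2\Big]\le CN_t .
$$

On $H_k$, (13) gives

$$
\Psi_{k-1}\le2\|\theta_{a+1}-u\|^2+2nQ_{k-1}+Cn^2Y_{k-1}.
$$

Hence (18) also holds with $\zeta_t=c\nu\Psi_{k-1}/4$. Since $c\nu\eta_0\ge4$ and $2n/t_k\le1/2$, the first inequality of Lemma 7 yields

$$
\Phi_k\le(1-2n_k/t_k)\Phi_{k-1}+Cn_k/t_k^2 .
$$

Therefore $t_k^2\Phi_k\le t_{k-1}^2\Phi_{k-1}+Cn_k$, and so $\Phi_k\le C/t_k$.

For $T\in B_k$, no stabilizing step occurs between $\theta_{t_{k-1}+1}$ and $\theta_T$. On $H_k$ these two iterates differ by at most $Cn^2\eta_k$. Thus

$$
\mathbb E\|\theta_T-\theta^*\|^2\le2\Phi_{k-1}+Cn^4\eta_k^2\le C/T.
$$

Inserting $\Phi_k\le C/t_k$ into (20) gives $\operatorname{Reg}_{t_k}(\theta^*)\le C\log t_k$. It remains to treat times inside a block. By (17), $N_t\le Ct_k^{-1/2}$. By (14), $\mathbb P(A_k^c)\le Cn^2\Phi_{k-1}\le Cn^2/t_k$. Lemma 6 and (13) then give, for $t\in B_k$,

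$$
\mathbb E\mathcal L_t-\ell(\theta^*)\ge-CN_t-Cn^3\,\mathbb P(A_k^c)\ge-C/n .
$$

Hence $\operatorname{Reg}_T(\theta^*)\le\operatorname{Reg}_{t_k}(\theta^*)+C$ for $T\in B_k$. ∎

## Appendix B. Proofs of the Results in Sections 3 and 4

**Proof of Proposition 2.** Assumption 1 is immediate from (7). Each coordinate of $Z_n(z,v)$ is a maximum of sums of convex functions of $v$, which gives Assumption 2.

Suppose $\chi(u)<0$, and choose $n_0$ with $\mathbb E\Lambda_{n_0}(u)<0$. For small $\alpha$, the quantity $\mathbb Ee^{\alpha\Lambda_{n_0}(\theta)}$ is bounded by a constant less than one for $\theta$ near $u$. In particular $\chi<0$ near $u$. Splitting a path into independent segments of length $n_0$ gives $\mathbb Ee^{\alpha\Lambda_n(\theta)}\le K'e^{-n/\tau}$ for suitable $K'$ and $\tau$. A finite cover and Jensen's inequality make the constants uniform on compact sets.

Let $\Lambda_{i,n}$ be the maximal path weight over times $i+1,\dots,n$, with $\Lambda_{n,n}=0$. Unrolling (7) gives

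$$
U(Z_n(z,\theta))\le U(z)e^{\alpha\Lambda_n}+\sum_{i=1}^ne^{\alpha\kappa(\xi_i)}e^{\alpha\Lambda_{i,n}} .
$$

Each coordinate of $Z_n(z,\theta)$ is the maximum of a nonnegative term not depending on $z$ and a term that is at most $V(z)+\Lambda_n$. Hence

$$
d(Z_n(z,\theta),Z_n(z',\theta))\le\big(\max\{V(z),V(z')\}+\Lambda_n\big)^+\le\alpha^{-1}(U(z)+U(z'))e^{\alpha\Lambda_n}.
$$

Taking expectations and enlarging $K$ proves (5) and (6). ∎

**Proof of Corollary 1.** Take $r\le\underline\theta$. Assumption 1 holds with a constant $\kappa$. The stock is a maximum of affine functions of the orders, so Assumption 2 holds.

After $l$ periods of a constant order $u$, all outstanding orders equal $u$ and the stock is at most $V(z)$. From then on the stock follows $I_t=(I_{t-1}+u-\xi_t)^+$. If $u<\mathbb E\xi_1$, then $\mathbb Ee^{\alpha(u-\xi_1)}<1$ for small $\alpha$. The two displays in the preceding proof therefore show that $u$ is ergodic.

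Under any policy, the true expected cost equals

$$
\sum_{t\le T}\mathbb E\mathcal L_t+bT\,\mathbb E\xi_1+b\big(\mathbb EV(z_T)-V(z_0)\big).
$$

Apply Theorem 2, including its bound on $\mathbb EV(z_T)$, to Algorithm 1, and apply Lemma 1 to the constant order. ∎

**Lemma 8.** *Let $W_t=(W_{t-1}+\theta S_t+\xi_t)^+$, where $S_t\ge0$ and $\xi_t$ are independent iid sequences with exponential moments and $\mathbb ES_1>0$. Suppose $\xi_1$ is bounded above and has a bounded density $\varphi_1$. On the interval $\{\theta:\theta\,\mathbb ES_1+\mathbb E\xi_1<0\}$, the stationary mean $w(\theta)$ has a locally Lipschitz derivative, and $w''(\theta)\ge\mathbb E[S_1^2\varphi_1(-\theta S_1)]$ almost everywhere. Moreover, $w\to\infty$ at the right endpoint.*

*Proof.* Write $S_{1:n}$ and $\xi_{1:n}$ for partial sums, and $\varphi_n$ for the density of $\xi_{1:n}$. Spitzer's identity (Asmussen 2003, Chapter VIII) states that

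$$
w(\theta)=\sum_{n\ge1}\frac1n\mathbb E(\theta S_{1:n}+\xi_{1:n})^+ .
$$

The $n$th term has weak second derivative $n^{-1}\mathbb E[S_{1:n}^2\varphi_n(-\theta S_{1:n})]\ge0$. If $\xi_1\le\bar\xi$, then for $s>0$,

$$
\varphi_n(y)\le\|\varphi_1\|_\infty\,\mathbb P(\xi_{1:n-1}\ge y-\bar\xi)\le\|\varphi_1\|_\infty\,e^{s(\bar\xi-y)}(\mathbb Ee^{s\xi_1})^{n-1}.
$$

The second derivative is thus at most a constant times $n(\mathbb Ee^{s(\theta S_1+\xi_1)})^n$. For small $s$, this is summable uniformly on a given compact subset of the interval. The term $n=1$ gives the lower bound.

At the endpoint the random walk has mean zero, so the expectation of its positive part is positive and nondecreasing in $n$. The series diverges there, and monotone convergence finishes the proof. ∎

**Proof of Corollary 2.** Apply Lemma 8 with $\xi_t=-T_t$. By monotonicity in $\rho$, we have $\ell=\infty$ for $\rho\ge1$. Since $\psi$ is bounded, $\Theta_0$ is a compact subset of $\{\rho<1\}$. By Proposition 2 and Lemma 8, all its points are regular with common constants once $r$ is small. ∎

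## Appendix C. Proofs of Theorem 3 and Proposition 1

**Proof of Theorem 3.** System (3) has the form (7) with $\chi(\theta)=|\theta|-\epsilon/4$. By Lemma 8 with $S_t=1$, the objective $\ell(\theta)=w(\theta)+w(-\theta)$ is strongly convex and has a locally Lipschitz derivative on $|\theta|<\epsilon/4$. With Proposition 2, this verifies the hypotheses of Theorem 2, part 2.

The augmented chain $(W,X)$ also has the ergodicity and continuity properties used by Che et al. (2024), uniformly on $|\theta|\le\epsilon/8$. For small $\alpha_1$ and much smaller $\alpha_2$, the function $\sum_ie^{\alpha_1W^i+\alpha_2X^i}$ satisfies a geometric drift condition. The empty state is an aperiodic atom, uniformly accessible from the sublevel sets of this function. The kernel is Lipschitz in $\theta$ in the corresponding weighted total variation norm, because $\theta$ only shifts a uniform density.

Let $h_t=\eta_t^{-1/2}$, $g_t=X^1_t-X^2_t$ and $\Sigma_t=W^1_t+W^2_t$. Choose $t^*$ such that $1/\epsilon\le h_t\le t/20$ and $h_{t+1}-h_t\le\epsilon$ for $t\ge t^*$. Call $\sigma\ge t^*$ a *switching time for queue 1* if

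$$
\theta_\sigma=1,\qquad W^2_\sigma=0,\qquad \Sigma_\sigma\ge10h_\sigma,\qquad X^1_\sigma\le4\Sigma_\sigma .
$$

Switching times for queue 2 are defined symmetrically, with $\theta_\sigma=-1$.

Take $w\ge2t^*$. Until queue 2 first empties, both counters equal $t$, so $\theta_t$ stays at 1. The emptying time $\sigma$ is at least $t^*$, and it satisfies $\Sigma_\sigma\ge(1-\epsilon)\sigma$ and $X^1_\sigma=\sigma$. It is therefore a switching time for queue 1.

Now let $\sigma$ be any switching time for queue 1, and write $h=h_\sigma$ and $\Sigma=\Sigma_\sigma$. Let $\sigma'$ be the next time queue 1 empties. We show that $\sigma'$ is a switching time for queue 2 and that $\Sigma_t\ge9h_t$ on $[\sigma,\sigma']$. The theorem then follows by symmetry and induction.

*Step 1: the policy reaches $-1$.* We have $\sigma'-\sigma>9h$, and $0.99h^{-2}\le\eta_t\le h^{-2}$ on $[\sigma,\sigma+9h]$. On $[\sigma,\sigma')$ the sequence $g_t$ is positive and nondecreasing, because $X^1$ increases by one at each step and $X^2$ by at most one.

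Let $b$ be the first time after $\sigma$ with $\theta_b<1/2$. Before $b$, queue 2 stays empty, so $g_t=X^1_\sigma+t-\sigma$ while queue 1 is busy. Summing the updates shows that $b-\sigma\le2h$. Moreover,

$$
\tfrac12<1-\theta_b\le h^{-2}(b-\sigma)g_{b-1}\le h^{-2}g_{b-1}^2.\tag{21}
$$

From time $b$ on, each update therefore lowers $\theta$ by at least $0.7/h$ until it reaches $-1$. Thus $\theta_t=-1$ for $\sigma+5h\le t\le\sigma'$. At the start of this interval queue 1 holds at most $\Sigma+6h$, and it drains at rate at least $1-\epsilon$. Hence $\sigma'-\sigma\le3\Sigma$.

*Step 2: the backlog persists.* The total $\Sigma_t$ falls by at most $2\epsilon$ per step. For $\sigma<t<b$ it rises by at least $1/2-\epsilon$ per step, since queue 2 is empty. So for $t\in[\sigma,\sigma']$,

$$
h_t\le h+3\epsilon\Sigma,\qquad \Sigma_t\ge(1-6\epsilon)\Sigma,\qquad \Sigma_{\sigma'}\ge(1-6\epsilon)\Sigma+\tfrac12(b-\sigma-1).
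$$

These bounds give $\Sigma_t\ge9h_t$ and $X^2_{\sigma'}\le3\Sigma\le4\Sigma_{\sigma'}$. The remaining requirement $\Sigma_{\sigma'}\ge10h_{\sigma'}$ follows if

$$
\Sigma-10h+\tfrac12(b-\sigma-1)\ge36\epsilon\Sigma .
$$

If $\Sigma\ge11h$, the left side is at least $\Sigma/11$, which suffices. If $\Sigma<11h$, then $g_{b-1}\le46h$, and (21) gives $b-\sigma\ge h/92$. The left side is then at least $h/200$, while the right side is at most $396\epsilon h<h/200$. ∎

**Proof of Proposition 1.** By a volume argument, the ball of radius 2 contains $2^m$ points with pairwise distances greater than 1. For each such point $u$, take $\Omega=\mathbb R_+$, $V(z)=z$, $z_0=0$ and

$$
F(z,\theta)=\big(z+\min\{\|\theta-u\|,\tfrac12\}-\tfrac14\big)^+,\qquad \mathcal L(\theta,z)=z+\min\{\|\theta-u\|^2,\tfrac14\}.
$$

Then $\ell(\theta)=\|\theta-u\|^2$ when $\|\theta-u\|\le1/4$, and $\ell(\theta)=\infty$ otherwise. Assumption 1 holds, and $\theta^*=u$ is regular with $r=1/8$, all with absolute constants.

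Outside the ball of radius $1/2$ around $u$, this problem agrees with the reference problem $F(z,\theta)=\mathcal L(\theta,z)=z+1/4$. These $2^m$ balls are disjoint. On the reference problem, the algorithm visits at most half of them in $T\le2^{m-1}$ steps. So there is a $u$ whose ball it misses with probability at least $1/2$.

On that event the algorithm behaves identically on problem $u$, where $z_t=t/4$ and the total cost is at least $T^2/8$. Costs are nonnegative and $\ell(u)=0$, so the regret is at least $T^2/16$. ∎
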